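# Safety at Linear Cost: Learning Generic Multi-Stage Games with Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** *learning in games; safety level; imperfect monitoring*

**Abstract.** Kuminov and Tennenholtz showed that the $T$-step safety level of an unknown generic multi-stage game can be approached in polynomially many rounds without observing the opponent's actions. We give a polynomial-time algorithm that needs only $\tilde O(SA^2BT/\epsilon^2)$ rounds, where $S$ is the number of states and $A,B$ are the players' numbers of actions. The dependence on $S$, $T$ and $\epsilon$ is optimal up to logarithms. The bound stays linear in $S$ under arbitrary stochastic transitions. The best previous bound of order $\epsilon^{-2}$, proved for general games, is quadratic in $S$ and comes from an inefficient algorithm. We also show that a linear bound is impossible without genericity, even for deterministic games.

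## 1 Introduction

An agent who knows the game it is playing can secure its safety level against any opponent. An agent who does not know the game must pay for a period of learning first. This paper is about the length of that period under *imperfect monitoring*, where the agent sees the states and its own payoffs but never the opponent's actions.

Consider a game with $S$ states, $A$ actions for the agent and $B$ for the opponent, which the agent can reset at any time. The *learning time* is the number of rounds after which the average payoff stays above $1-\epsilon$ times the $T$-step safety level. Polynomial learning times follow from [1] for a single state, and from R-max [6] under perfect monitoring. Kuminov and Tennenholtz [8] obtained the first one for multi-stage games under imperfect monitoring. Their games have deterministic transitions and are *generic*: the payoffs within each row of each stage game are distinct. Almost every payoff function has this property.

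Later work dropped both assumptions. Tian, Wang, Yu and Sra [11] obtained regret $\tilde O(K^{2/3})$ over $K$ episodes, and Liu, Luo, Zhang and Ratliff [10] improved this against opponents whose play varies little. The best worst-case result is due to Liu, Luo, Ratliff and Zhang [9]. Their regret is $\tilde O(T^{3/2}N\sqrt{AK})$, where $N\le ST$ counts state–step pairs, and their algorithm is not computationally efficient. The table converts these results to learning times. It omits logarithms and takes the safety level to be a constant fraction of the largest payoff.

| Result | Games | Learning time | Efficient |
|---|---|---|---|
| Proof in [8] | generic, deterministic | $S^2A^5B^{10}T^7/\epsilon^{10}$ | yes |
| [11] | all | $SAT^4/\epsilon^3$ | yes |
| [9] | all | $S^2AT^4/\epsilon^2$ | no |
| **Theorem 1** | generic, deterministic | $SA^2BT/\epsilon^2$ | yes |
| **Theorem 1** | generic, stochastic | $S(A^2BT+T^{5/2})/\epsilon^2$ | yes |

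Three lower bounds accompany the theorem. In the model of [8], our dependence on $S$, $T$ and $\epsilon$ is optimal. When each move has two possible successors, our bound is within a factor $\tilde O(A)$ of optimal for $B\le S$, even compared with an agent that has *perfect* monitoring. Finally, deterministic games that are not generic can require $\tilde\Omega(S^2T/\epsilon^2)$ rounds. Thus no bound for general games can imply ours, and relaxing genericity, as proposed at the end of [8], costs a factor of $S$.

The bounds of [9, 10, 11] do not depend on $B$, and those of [9, 10] also hold for a stronger benchmark. Our improvement concerns the safety level of generic games whose state space is large compared with a single stage game.

As in [8], the main obstacle is deciding which payoffs in different rows come from the same hidden action. The algorithm of [8] compares payoff counts gathered by uniform exploration. Ours never explores separately. It guesses the correspondence optimistically and tests only the comparisons on which its current strategy relies.

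## 2 The setting

**Definition 1.** *A multi-stage game consists of:*

- *a set $\mathcal S$ of $S$ states, with an initial state $start$;*
- *$A$ rows for the agent and $B$ columns for the opponent;*
- *for each triple $\tau=(s,a,b)$ of a state, a row and a column, a payoff $U_\tau\in[0,U_{max}]$ and a distribution $P_\tau$ of the next state;*
- *an additional action $reset$ for the agent, which pays $0$ and leads to $start$.*

*The game is generic if $b\mapsto U_{s,a,b}$ is injective for every state $s$ and row $a$.*

Let $\Gamma$ be the largest support size of any $P_\tau$. The model of [8] has $\Gamma=1$.

The players move simultaneously. The opponent knows the game and the whole history. The agent knows $S,A,B,U_{max}$, and observes the states, its own actions and its exact payoffs. We write $r_t$ for its payoff in round $t$, and $Pf$ for the expectation of $f$ under $P$.

### 2.1 The learning time

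Let $W_0=0$ and
$$W_k(s)=\max_q\min_b\ \mathbb E\,[\,r+W_{k-1}(s')\,].$$
Here $q$ ranges over mixed actions, including $reset$, and $r,s'$ are the resulting payoff and state. The benchmark of [8] is the average payoff that can be guaranteed by playing $T$ steps and then resetting:
$$V(T)=\frac{W_T(start)}{T+1}.$$
We want $\hat l$ such that, against every opponent,
$$\Pr\Big[\forall l\ge\hat l:\ \frac1l\sum_{t\le l}r_t\ge(1-\epsilon)V(T)\Big]\ge1-\delta. \tag{1}$$

Since this guarantee is multiplicative, our bound involves $\nu=V(T)/U_{max}$, which we may assume is positive. If all payoffs $U_\tau$ are at least $1$, then $1/\nu\le2U_{max}$. The notation $\tilde O$ hides powers of the logarithms of $S,A,B,T,1/\epsilon,1/\delta,1/\nu$.

### 2.2 Lower bounds

The following bounds concern expected payoffs. They also constrain (1), because (1) with $\delta=\epsilon$ gives an expected average of at least $(1-2\epsilon)V(T)$.

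**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $A,B\ge2$, $S\ge1/c_0$ and $(\log_2S)^2\le T\le S/4$. Suppose that an algorithm has expected average payoff at least $(1-\epsilon)V(T)$ in every round $l\ge\hat l$, against every opponent, in all games with $\nu\ge1/8$ from one of the classes below.*

*(a) For generic deterministic games and $\epsilon\le c_0$,*
$$\hat l\ge c_0\,SAT/(\epsilon^2\log^2S).$$

*(b) For generic games with $\Gamma\le2$ and $\epsilon\le c_0/(ST)$, even under perfect monitoring,*
$$\hat l\ge c_0\,SA\min\{B,S\}\,T/(\epsilon^2\log^4S).$$

*(c) For deterministic games that need not be generic, with $A,B\ge c_0^{-1}\log S$ and $\epsilon\le c_0(ST)^{-4}$,*
$$\hat l\ge c_0\,S^2T/(\epsilon^2\log^4S).$$

In the construction, the agent must search many states for a good one. A sorting network lets the opponent block the good states already found, so the search has to be repeated.

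*Proof.* The notation of this proof is local. Let $n=2^k$ be the largest power of two with $n(d+3)\le S/2$, where $d=k(k+1)/2$. Put $h=\lfloor T/2\rfloor$ and $\Delta=8\epsilon$. For large $S$ we have $n=\Theta(S/\log^2S)$, $n\ge64$ and $k+d+1\le T-h$. Each part will specify $M\le n/2$ and levels
$$\tfrac12\ge p_1\ge\dots\ge p_M\ge\tfrac14,\qquad p_1-p_M\le\tfrac1{4T}.$$

*The games.* Batcher's bitonic network [4] sorts $n$ numbers using $d$ layers of $n/2$ disjoint comparators. Make each comparator output a state, from which play moves to one of that comparator's two inputs. The agent chooses at a maximum and the opponent at a minimum. Call the $n$ network inputs *leaves*, and let $e_j$ be the output that carries the $j$-th largest number.

Feed the network the indicator of a set $J$ of leaves. By induction on the layers, the agent can force play into $J$ from a state carrying $1$, and the opponent can avoid $J$ from a state carrying $0$. The state $e_j$ carries $1$ exactly when $|J|\ge j$.

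Unless the agent resets, play passes through the following parts. Unspecified payoffs are $0$.

1. A corridor of $T-h-k-d-1$ steps.
2. A binary tree of depth $k$, in which the opponent selects some $e_j$ with $j\le M$. The move into $e_j$ pays $\frac h2(p_1-p_j)$.
3. The network.
4. A leaf, where the two actions produce a *win* or a *loss*. We call this move a *trial*.
5. A chain of $h$ steps, each paying $1$ after a win and $1/2$ after a loss, followed by a sink.

This uses at most $S$ states. The rows of each leaf are divided into $m$ *cells*. Choose distinct leaves $z_1,\dots,z_M$, and a *special* cell in each, uniformly at random. The leaves will have two properties.

- **(P1)** At $z_j$ the agent can guarantee a win with probability at least $p_j$.
- **(P2)** For each $j$, at every leaf outside $\{z_1,\dots,z_{j-1}\}$ the opponent has a mixed action under which each row wins with probability $p_j-\Delta$. The only exception is the special cell of $z_j$, whose rows win with a fixed probability $p_j'\in[p_j,p_j+\Delta]$.

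From $e_j$ the agent can force play into $\{z_1,\dots,z_j\}$. Hence
$$V(T)\ge g:=\frac{h(1+p_1)}{2(T+1)}\ge\frac14 .$$

*The opponent.* Let $Z=nm/2$, $N=\lfloor Z/(11264\Delta^2)\rfloor$ and $l=MNh$. The first $l$ rounds contain at most $MN$ trials. Phase $j$ consists of the $j$-th group of $N$ trials. In this phase the opponent selects $e_j$, avoids $z_1,\dots,z_{j-1}$, and plays as in (P2).

We use the change-of-measure argument of [1]. Condition on the earlier special cells and on the agent's observations before phase $j$. The current special cell is then uniform over at least $Z$ cells. Let $\bar N_y$ be the expected number of trials of cell $y$ in this phase if all cells win with probability $p_j-\Delta$. Making $y$ special changes the law of the observations by relative entropy at most
$$\frac{(2\Delta)^2}{p'_j(1-p'_j)}\,\bar N_y\le22\Delta^2\bar N_y.$$
By Pinsker's inequality, $y$ is then tried at most $\bar N_y+N\sqrt{11\Delta^2\bar N_y}$ times in expectation. The average over $y$ is at most $N/Z+N\sqrt{11\Delta^2N/Z}\le N/16$.

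*The payoff.* Put $g'=g-\frac{h\Delta}{2(T+1)}$, so that $\frac h{4T}\le g'\le\frac12$ and $g'\le g-\Delta/5$. Cut the play after each reset. A piece without a trial earns at most $h/(8T)\le g'$.

Now take a piece with a trial in phase $j$, and let $w\in\{0,1\}$ indicate a win. Each chain step pays at least $g'$. So the payoff of the piece, minus $g'$ times its length, is at most
$$\tfrac h2(1+w+p_1-p_j)-g'(T+1)=\tfrac h2(w-p_j+\Delta).$$
The last piece may lack its reset, which adds at most $1/2$. The right side has mean zero for an ordinary cell and at most $h\Delta$ for the special cell. The expected total payoff is therefore at most $lg'+l\Delta/16+1/2$.

Below we may raise payoffs by up to $1/(2l)$, so take $U_{max}=2$. Even then, for small $c_0$, the expected average is at most
$$g-\Delta/5+\Delta/16+1/l\le g-\epsilon<(1-\epsilon)V(T).$$
Hence $\hat l>l=\Omega(MnmT/\epsilon^2)$. It remains to build the leaves.

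*(a)* Take $M=1$, $m=A$ and $p_1=1/2$. Ordinary rows win against column 1 and lose against column 2. The special row does the reverse, and all rows win against any other column. An equal mixture of the special row and another row gives (P1). Playing columns 1 and 2 with probabilities $\frac12-\Delta$ and $\frac12+\Delta$ gives (P2).

To make the game generic, add distinct numbers from $(0,1/(2l)]$ to the columns in every state. Exchange the first two numbers in the special row, so that the payoff of a trial reveals only its outcome.

*(b)* Take $M=\min\{B,n/2\}$, $m=A$ and $p_j=\frac12-(j-1)\Delta$. Against column $j\le M$, every row of $z_1,\dots,z_{j-1}$ wins surely, the special row of $z_j$ wins with probability $p_j$, and every other row wins with probability $p_j-\Delta$. All rows win against any further column.

The special rows give (P1), and column $j$ gives (P2). The opponent's actions in phase $j$ depend only on the state, $j$ and $z_1,\dots,z_{j-1}$, so the argument allows the agent to observe them. Adding distinct small numbers to the columns makes the game generic.

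*(c)* Take $M=n/2$ and $m=1$. Call a square $0/1$ matrix *equalized* with value $v$ if each player has a mixed action that yields exactly $v$ against every reply. Write $\rho=1/v-1$. The $2\times2$ identity is equalized with $\rho=1$. Two operations preserve the property. Complementing all entries maps $\rho$ to $1/\rho$. Appending a diagonal block $(1)$ maps $\rho$ to $\rho+1$, as one sees by giving the new action weight $v/(1+v)$.

Starting from the identity, apply $i=\lceil\log_2(MT)\rceil$ maps, each either $\rho\mapsto1+1/\rho$ or $\rho\mapsto2+1/\rho$. Their images lie in $(1,2]$ and $(2,3]$ respectively, so the $2^i$ results are distinct. The matrices have order at most $2i+2$. Their values lie in $[\frac14,\frac12]$ and have denominators at most $2\cdot3^i$, so any two differ by at least $9^{-i}/4\ge\Delta$. Some $M$ of these values lie in an interval of length $1/(4T)$, and we take them as the levels.

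At $z_j$, use the matrix of value $p_j$ together with a column of ones, where $1$ means a win. At the other leaves, use a column of zeros and a column of ones. Pad by repeating rows and columns. Property (P1) is immediate. For (P2), the opponent uses its equalizing action at $z_j$. At any other unblocked leaf it can equalize at a value of at most $p_j-\Delta$, and it mixes in the column of ones to reach exactly $p_j-\Delta$. □

## 3 The algorithm

The algorithm rests on five ideas.

- Like R-max [6], it keeps optimistic values. It lowers a value only when its model offers no way to attain it. Scores carry a small quadratic penalty, which plays the role of the variance-dependent bonuses of [3].
- By genericity, the payoffs of any row $c$ can serve as names for the opponent's actions. For each $c$, a linear program finds a mixed action $q_c$, together with a guess of how the other rows match row $c$.
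- The agent plays a stationary distribution $\pi$ of the matrix $(q_c(a))$, a device from swap-regret minimization [5]. A comparison of rows $c$ and $a$ then has weight at most $\min\{\pi(c),\pi(a)\}$, so ordinary play supplies the samples needed to test it.
- Payoffs from the same column should have similar counts, as observed in [8]. Our counts are importance-weighted as in [1], and are also weighted by how much the current strategy relies on the comparison.
- Candidate matches are kept in overlapping blocks of small diameter. These are maintained by ball growing, as in the sparse covers of Awerbuch and Peleg [2].

From now on we normalize $U_{max}=1$. For a sufficiently large absolute constant $C_0$, the parameters are
$$\lambda=\frac{\epsilon}{12T},\qquad \iota=\Big\lceil C_0\ln\frac{2SABT}{\delta}\Big\rceil,\qquad L=\lceil\log_22B\rceil,$$
$$R=2L^2,\qquad K=576\,\iota,\qquad\gamma=72R\iota .$$
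For $0\le\alpha\le4$ let $\psi_\alpha(x)=x-\alpha x^2/8$. On $[-1,1]$ this function is increasing and satisfies $|\psi_\alpha(x)|\le\frac32|x|$.

The algorithm maintains the following objects. We omit the state $s$ and the number $k$ of remaining steps when they are clear.

**Values.** The table $u(s,k)$, for $0\le k\le T$, starts at $\lambda k$ and only decreases.

**Labels.** Each row $a$ of each state has its own set $\Lambda_a$ of $B$ labels. A payoff seen for the first time in that row receives an unused label. For a label $o$, let $n(o)$ be the largest power of two not exceeding its number of observations, or $0$ if there are none. (Updating at doublings follows [7].)

**Scores.** If $n(o)\ge1$, let $r$ be the payoff of $o$, let $\hat P_o$ be the empirical distribution of its first $n(o)$ successor states, and put
$$x(s')=\lambda r+u(s',k-1)-u(s,k). \tag{2}$$
Note that $|x|\le\lambda T\le1/12$. For $m=0,\dots,2R$ and $\alpha=3-\frac m{2R}$, define
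$$F^m(o)=\frac{n(o)\hat P_o\psi_\alpha(x)+K\psi_\alpha(1)}{n(o)+K},\qquad Q(o)=\frac{n(o)\hat P_ox^2+K}{n(o)+K}.$$
The empirical terms are absent when $n(o)=0$. These definitions and Jensen's inequality give
$$|F^m|\le1,\qquad (F^m)^2\le\tfrac94Q,\qquad F^{m+1}-F^m=\frac{Q}{16R}. \tag{3}$$

**Graphs and blocks.** For each state and each ordered pair $(c,a)$ of distinct rows, there is a bipartite graph $G$ between $\Lambda_c$ and $\Lambda_a$, initially complete. There is also a family of *blocks*, which are subsets of $\Lambda_c\cup\Lambda_a$. Initially the whole set is the only block. Within a block, $i$ always denotes a label of $\Lambda_c$ and $j$ a label of $\Lambda_a$.

**Counters.** For each block $C$, each $o\in C$, each $o'\in\Lambda_c\cup\Lambda_a$ and each $m$, there is a counter $N^m_{C,o}(o')$. It is zero when $C$ is created and is frozen when $o$ leaves $C$. Graphs, blocks and counters are shared by all $k$.

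**Programs.** The linear program $LP(s,k,c)$ asks for a distribution $q_c$ on the rows and for numbers $\xi(C,i,j)\ge0$. Here $C$ ranges over the blocks of the pairs $(c,a)$ with $a\ne c$, and $i,j\in C$. For each $a\ne c$, summing over the blocks of $(c,a)$, we require
$$\sum_{C,j}\xi(C,i,j)=q_c(a)\quad(i\in\Lambda_c),\qquad \sum_{C,i}\xi(C,i,j)=q_c(a)\quad(j\in\Lambda_a). \tag{4}$$
Summing over the blocks of all these pairs, we also require
$$q_c(c)F^0(i)+\sum_{C,j}\xi(C,i,j)F^0(j)\ge0\qquad(i\in\Lambda_c). \tag{5}$$

**Weights.** Suppose we have solutions for all $c$, and a distribution $\pi$ on the rows. For a block $C$ of $(c,a)$ and $i,j\in C$, put
$$w^m_{C,i}=\pi(c)\sum_{j}\xi(C,i,j)F^m(j),\qquad w^m_{C,j}=\pi(c)\sum_{i}\xi(C,i,j)F^m(j).$$

There are two subroutines.

**Procedure Plan.** For $k=1,\dots,T$ and each state $s$:

1. While $u(start,k-1)<u(s,k)$ and some $LP(s,k,c)$ is infeasible, multiply $u(s,k)$ by $1-\lambda$.
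2. If $u(start,k-1)\ge u(s,k)$, prescribe $reset$ at $(s,k)$.
3. Otherwise store a solution of every $LP(s,k,c)$. Prescribe at $(s,k)$ a distribution $\pi$ with $\pi(a)=\sum_c\pi(c)q_c(a)$ for all $a$.

**Procedure Refine($s$).** For each ordered pair of distinct rows of $s$:

1. Delete every edge whose endpoints $o',o''$, in either order, satisfy $N^m_{C,o}(o')>N^{m+1}_{C,o}(o'')+\gamma$ for some block $C$, label $o\in C$ and $m<2R$.
2. While some block $C$ contains two labels at distance more than $R$ in the induced graph $G[C]$, *split* it:
   - Choose one of the two labels whose ball of radius $L^2$ in $G[C]$ has at most $|C|/2$ elements. Let $\mathcal B_\rho$ be its ball of radius $\rho$.
   - Find $0\le\rho<L^2$ with $|\mathcal B_{\rho+1}|\le(1+1/L)|\mathcal B_\rho|$.
   - Create the new block $\mathcal B_{\rho+1}$, and remove $\mathcal B_\rho$ from $C$. The block $C$ keeps its counters.

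**Main loop.** Call Plan, and then repeat the following *iteration* forever.

1. For $k=T,\dots,1$, let $s$ be the current state. If $reset$ is prescribed at $(s,k)$, play it and go to the next $k$. Otherwise:
   - Play $a\sim\pi$. Record the observed label $o_t$ and the next state.
   - Set $Y(o_t)=1/\pi(a)$, and $Y=0$ on all other labels.
   - For every block $C$ of $s$, every $o\in C$ and all $o',m$, add $w^m_{C,o}Y(o')$ to $N^m_{C,o}(o')$. The weights are those of the stored plan.
   - Call Refine($s$).
   - If a block was split, or the number of observations of $o_t$ has reached one of $1,2,4,\dots$, call Plan and leave the loop over $k$.
2. Play $reset$.

## 4 The analysis

**Theorem 1.** *Let $0<\epsilon,\delta<1$ and $T\ge1$. In every generic multi-stage game and against every opponent, the algorithm satisfies (1) with*
$$\hat l=\tilde O\left(\frac{ST}{\epsilon^2\nu}\Big(A^2B+\min\big\{AB\Gamma,\ T^{3/2}\nu^{-1/2}\big\}\Big)\right).$$
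*In particular, $\hat l=\tilde O\big(SA^2BT/(\epsilon^2\nu)\big)$ whenever $\Gamma\le A$, which includes all deterministic games. The algorithm does not use $\Gamma$ or $\nu$. Its running time in round $l$ is polynomial in $S,A,B,T,1/\epsilon,\log(l/\delta)$ and the bit length of the payoffs.*

The proof uses the following notation.

1. A round is *active* if the agent plays a row rather than $reset$. In an active round $t$, let $P_t$ be the true transition distribution of the triple played. Let $x_t$ be the function (2), formed with that triple's payoff and the table in force when the action was chosen.
2. Each triple $\tau$ has its own infinite sequence of independent samples from $P_\tau$, and its $n$-th use reads the $n$-th sample. The empirical distribution of the first $n$ samples is $\hat P_{\tau,n}$.
3. In a given state, $o(a,b)$ is the label eventually given to the payoff of $(a,b)$. Columns never played against $a$ are matched arbitrarily with the unused labels. By genericity, $b\mapsto o(a,b)$ is a bijection, and $o(a,b)$ is observed exactly when $(a,b)$ is played. The edges $\{o(c,b),o(a,b)\}$ are called *true*.
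4. Put $\varphi(y)=(1-\lambda-2\lambda T)y+\lambda y^2$, so that $0\le\varphi'\le1-\lambda$ on $[0,T]$. For $\tau=(s,a,b)$ define
$$v_k(s)=\lambda(1-\lambda)^k\varphi(W_k(s)),\qquad x^*_{\tau,k}(s')=\lambda U_\tau+(1-\lambda)v_{k-1}(s')-v_k(s).$$
These functions are not random. They satisfy $0\le v_k\le\lambda k$ and $|x^*_{\tau,k}|\le1/12$.
5. For $E\subseteq\mathcal S$ and $n$ a power of two, let
$$D_{\tau,n}(E)=n\,\mathrm{kl}\big(\hat P_{\tau,n}(E),P_\tau(E)\big)-\iota-\ln n,$$
where $\mathrm{kl}$ is the binary relative entropy. This quantity is unchanged when $E$ is replaced by its complement.
6. For a list $\sigma$ of $T$ orderings of $\mathcal S$, let $X_\tau(\sigma)$ be the supremum of $\max\{D_{\tau,n}(E),0\}$ over all such $n$ and all prefixes $E$ of these orderings.

We first show that the blocks stay small in total.

**Lemma 1** (Block structure)**.** *Refine is well defined and terminates. At the start of every round, each edge lies inside a block, and each $G[C]$ is nonempty with diameter at most $R$. For each state and ordered pair of rows, the initial sizes of all blocks ever created sum to at most $M_0=6B(L+1)$.*

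A split duplicates only the thin boundary of a ball, and the new block is at most half as large as its parent.

*Proof.* The two balls of radius $L^2$ are disjoint, so one has at most $|C|/2$ elements. If no suitable $\rho$ existed, that ball would have more than $(1+1/L)^{L^2}\ge2^L\ge2B$ elements, which is impossible.

An edge of $G[C]$ that touches $\mathcal B_\rho$ lies inside $\mathcal B_{\rho+1}$. Every other edge of $G[C]$ stays in $C$, which keeps at least half of its labels.

The sets removed from a block are disjoint. Hence the initial sizes of its children sum to at most $1+1/L$ times its own initial size. Each child has at most half that size, so there are at most $L$ generations after the first block. The total is at most $(L+1)(1+1/L)^L\cdot2B\le M_0$. In particular splitting stops, and when it does all diameters are at most $R$. □

The next lemma collects every probabilistic statement that we need.

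**Lemma 2** (Concentration)**.** *With probability at least $1-\delta$, all of the following hold.*

*(i) No true edge is ever deleted.*

*(ii) For all $\tau,k,n$, we have $n\hat P_{\tau,n}\psi_3(x^*_{\tau,k})\ge nP_\tau\psi_4(x^*_{\tau,k})-72\iota$.*

*(iii) For every $l$, summing over active rounds $t\le l$, we have $\sum_tP_t\psi_1(x_t)\le\sum_tx_t(s_{t+1})+72\iota$.*

*(iv) For all $\tau,n,E$, we have $D_{\tau,n}(E)\le\Gamma$.*

*(v) For all $\sigma$, we have $\sum_\tau X_\tau(\sigma)\le2(1+\iota+ST\ln S)$.*

In the first three statements, a small change in the quadratic penalty pays for the variance. The error therefore does not grow with time.

*Proof.* Suppose that adapted increments satisfy $|\Delta_t|\le1$ and $\mathbb E[\Delta_t\mid\text{past}]\le-\beta\,\mathbb E[\Delta_t^2\mid\text{past}]$, where $0<\beta\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\beta\sum_t\Delta_t)$ is a nonnegative supermartingale. The maximal inequality gives
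$$\Pr\Big[\exists l:\ \sum_{t\le l}\Delta_t>\iota/\beta\Big]\le e^{-\iota}. \tag{6}$$

(i) Fix a state, a pair $(c,a)$, a column $b$ and $m<2R$. Number the pairs $(C,o)$ in order of creation, and fix one of the at most $M_0$ indices. Set its weights to zero in rounds where it is not in use. The weights are determined before the actions are drawn.

Let $\omega=\pi(c)q_c(a)$. By stationarity, $\omega\le\min\{\pi(c),\pi(a)\}$. Define $\bar w$ like $w^m=w^m_{C,o}$, with $Q$ in place of $F^m$. By (3), (4) and Cauchy–Schwarz,
$$|w^m|\le\omega,\qquad(w^m)^2\le\tfrac94\,\omega\bar w,\qquad w^{m+1}-w^m=\frac{\bar w}{16R}. \tag{7}$$
The increment of $N^m_{C,o}(o(c,b))-N^{m+1}_{C,o}(o(a,b))$ in round $t$ is
$$\Delta_t=\mathbf 1[b_t=b]\left(\frac{w^m\,\mathbf 1[a_t=c]}{\pi(c)}-\frac{w^{m+1}\,\mathbf 1[a_t=a]}{\pi(a)}\right),$$
understood as zero if $\omega=0$. This expression does not depend on how labels are assigned later.

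Condition on the past and on $b_t$, under which $a_t$ still has law $\pi$. Either $\Delta_t=0$, or by (7) it has mean $-\bar w/(16R)$, second moment at most $\frac92\bar w$ and absolute value at most $1$. So (6) applies with $\beta=1/(72R)$, for which $\iota/\beta=\gamma$. The other order of the endpoints is symmetric. Thus (i) fails with probability at most $4SA^2BM_0Re^{-\iota}$.

(ii) Along the samples $s'$ of $\tau$, take $\Delta=P_\tau\psi_4(x^*)-\psi_3(x^*(s'))$. Its mean is $-P_\tau(x^*)^2/8$ and its second moment is at most $9P_\tau(x^*)^2$. Apply (6) with $\beta=1/72$, and take a union bound over the $SABT$ pairs $(\tau,k)$.

(iii) Conditionally on the past and on both actions, the same computation applies to $\Delta_t=P_t\psi_1(x_t)-x_t(s_{t+1})$.

(iv) For fixed $\tau,n,E$, Chernoff's bound gives $\Pr[n\,\mathrm{kl}>y]\le2e^{-y}$. Summing over powers of two, we get
$$\Pr[\exists n:D_{\tau,n}(E)>y]\le4e^{-\iota-y}\qquad(y\ge0). \tag{8}$$
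Only the at most $2^\Gamma$ subsets of the support of $P_\tau$ matter. So (iv) fails with probability at most $4SABe^{-\iota}$.

(v) Fix $\sigma$. By (8) and the choice of $\iota$,
$$\Pr[X_\tau(\sigma)>y]\le4STe^{-\iota-y}\le e^{-y}/(SAB).$$
Integrating gives $\mathbb Ee^{X_\tau(\sigma)/2}\le1+1/(SAB)$. The variables $X_\tau(\sigma)$ are independent, so $\mathbb E\exp(\frac12\sum_\tau X_\tau(\sigma))\le e$. By Markov's inequality, the bound in (v) fails for this $\sigma$ with probability at most $S^{-ST}e^{-\iota}$. There are at most $S^{ST}$ lists $\sigma$.

For large $C_0$, these failure probabilities sum to at most $\delta$. □

The rest of the argument is deterministic, and we assume that the event of Lemma 2 holds.

**Lemma 3** (Optimism)**.** *At all times $u(s,k)\ge(1-\lambda)v_k(s)$. In particular,*
$$u(start,T)\ge\lambda(1-5\lambda T)(T+1)V(T).$$

The convexity of $\varphi$ offsets the quadratic penalty. An optimal strategy, together with the true matching, then solves every program whenever the value is low enough.

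*Proof.* Fix $s$ and $k\ge1$, and let $q^*$ attain $W_k(s)$. The outcome of $reset$ does not depend on the column. We may therefore take $q^*$ to be either $reset$ itself or a distribution on the rows.

For a move with payoff $r$ and successor $s'$, put
$$W=W_k(s),\qquad z=W_{k-1}(s')-W,\qquad\mu=\lambda(1-\lambda)^k,$$
$$y=r+\varphi(W+z)-\varphi(W)=r+\varphi'(W)z+\lambda z^2.$$
Then $x^*:=\lambda r+(1-\lambda)v_{k-1}(s')-v_k(s)\ge\mu y$. Since $\varphi$ is $1$-Lipschitz on $[0,T]$ and $0\le r\le1$, we have $y^2/2\le r+z^2$. Therefore
$$\psi_4(x^*)\ge\mu\big(y-\lambda y^2/2\big)\ge\mu\big((1-\lambda)r+\varphi'(W)z\big)\ge\mu\,\varphi'(W)(r+z).$$
Under $q^*$ we have $\mathbb E[r+z]\ge0$ against every column, and hence
$$\mathbb E\,\psi_4(x^*)\ge0. \tag{9}$$

The claim holds initially. Suppose it holds at some moment of Plan. It suffices to show that an entry with $u(s,k)\le v_k(s)$ is not lowered. For such an entry, the function (2) is pointwise at least $x^*$.

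If $q^*$ is $reset$, then (9) gives $x^*\ge0$. So $u(start,k-1)\ge u(s,k)$, and the entry is not lowered.

Otherwise, let $\tau=(s,a,b)$ and $n=n(o(a,b))$. Monotonicity of $\psi_3$ and Lemma 2(ii) give
$$(n+K)F^0(o(a,b))\ge nP_\tau\psi_4(x^*)-72\iota+\tfrac58K\ge(n+K)P_\tau\psi_4(x^*),$$
because $\psi_4\le\frac12$ and $K/8=72\iota$.

Fix $c$ and take $q_c=q^*$. By Lemmas 1 and 2(i), each true edge lies in some block. Choose one such block $C$ for each true edge, set $\xi(C,o(c,b),o(a,b))=q^*(a)$, and set the other variables to zero. Then (4) holds. For $i=o(c,b)$, the left side of (5) is $\sum_aq^*(a)F^0(o(a,b))$, which is nonnegative by (9). So all programs are feasible, and the entry is not lowered.

The last assertion follows from $(1-\lambda)^{T+1}\ge1-2\lambda T$ and $\varphi(y)\ge(1-3\lambda T)y$. □

We now bound the loss caused by not seeing the opponent's actions.

**Lemma 4** (Cost of wrong matchings)**.** *For every $l$, summing over active rounds $t\le l$,*
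$$\sum_tF^{2R}(o_t)\ge-SA^2M_0(R\gamma+2).$$

Every label of a block is compared with a single label that stays in the block. The contributions of that label from the two rows cancel exactly. So we pay once per label, instead of once per pair of labels.

*Proof.* Consider an active round. We have $F^{2R}(o_t)=\sum_a\pi(a)\sum_{o\in\Lambda_a}F^{2R}(o)Y(o)$. By stationarity and (4), this becomes
$$F^{2R}(o_t)=\sum_c\sum_{i\in\Lambda_c}\pi(c)q_c(c)F^{2R}(i)Y(i)+\sum_C\sum_{j\in C}w^{2R}_{C,j}Y(j),$$
where $C$ ranges over all blocks of the current state. Multiplying (5) by $\pi(c)Y(i)$ and summing gives
$$0\le\sum_c\sum_{i\in\Lambda_c}\pi(c)q_c(c)F^{0}(i)Y(i)+\sum_C\sum_{i\in C}w^{0}_{C,i}Y(i).$$
Subtract, use $F^{2R}\ge F^0$, and sum over the rounds:
$$\sum_tF^{2R}(o_t)\ge\sum_C\Big(\sum_jN^{2R}_{C,j}(j)-\sum_iN^0_{C,i}(i)\Big). \tag{10}$$
Here $C$ ranges over the blocks of all states at the start of round $l$. The labels $i,j$ range over the initial members of $C$, and the counters are read after round $l$.

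Fix $C$, and a label $o^*$ that belongs to it at the start of round $l$. Let $o$ be an initial member, and let $t\le l$ be the last round at whose start $o\in C$. Blocks only shrink, so $o^*\in C$ at that time too. By Lemma 1, a path of at most $R$ edges then joins $o$ to $o^*$.

Each edge of this path satisfies $N^m_{C,o}(o')\le N^{m+1}_{C,o}(o'')+\gamma$, in both directions and for all $m<2R$. The counters are also nondecreasing in $m$. By (7), round $t$ changes each counter by at most $1$, and later rounds up to $l$ do not change the counters of $(C,o)$. Following the path in each direction therefore gives
$$N^0_{C,o}(o)\le N^R_{C,o}(o^*)+R\gamma+2,\qquad N^R_{C,o}(o^*)\le N^{2R}_{C,o}(o)+R\gamma+2. \tag{11}$$
If there is no such round $t$, these counters are zero and (11) is trivial.

In every round $\sum_iw^R_{C,i}=\sum_jw^R_{C,j}$. Hence
$$\sum_iN^R_{C,i}(o^*)=\sum_jN^R_{C,j}(o^*).$$
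Apply the first inequality of (11) to each $i$ and the second to each $j$. The term of $C$ in (10) is then at least $-(R\gamma+2)$ times the initial size of $C$. Lemma 1 completes the proof. □

It remains to relate the scores to the transitions that actually occur.

**Lemma 5** (Cost of estimating transitions)**.** *For every $l$ and $0<d\le1$, summing over active rounds $t\le l$,*
$$\sum_tF^{2R}(o_t)\le\sum_tx_t(s_{t+1})+\frac{ld^2}2+\tilde O\Big(SAB+\min\Big\{SAB\Gamma,\ \frac{\lambda ST^2}{d}\Big\}\Big),$$
*where $\tilde O$ also hides powers of $\log l$ and $\log(1/d)$.*

Because the values only decrease, all their level sets at a given height are described by $T$ orderings of the states. These orderings are common to all triples, so we pay for them only once. A union bound taken jointly over independent triples also appears, for a different object, in [12].

*Proof.* Fix an active round, with triple $\tau$ at $(s,k)$. Write $n=n(o_t)$, $P=P_\tau$, $\hat P=\hat P_{\tau,n}$ and $x=x_t$. If $n=0$, then $F^{2R}(o_t)\le P\psi_1(x)+1$, and this happens at most once per triple. If $n\ge1$, then
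$$F^{2R}(o_t)\le\hat P\psi_2(x)+K/n. \tag{12}$$

Let $I=[-\lambda,\lambda T]$ and $\theta_0=u(s,k)-\lambda U_\tau\in I$. For $\theta>\theta_0$, let $E_\theta=\{s':u(s',k-1)>\theta\}$. For $\theta\le\theta_0$, let $E_\theta$ be the complement of that set. Pointwise in $s'$,
$$\psi_2(x)=\int_I\mathrm{sgn}(\theta-\theta_0)\,\psi_2'(\theta-\theta_0)\,\mathbf 1_{E_\theta}\,d\theta,\qquad x^2=\int_I2|\theta-\theta_0|\,\mathbf 1_{E_\theta}\,d\theta,$$
and $|\psi_2'|\le2$ on this range.

Since $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p,p)$, every $0<\beta\le1$ satisfies
$$|\hat p-p|\le2\sqrt{p\,\mathrm{kl}(\hat p,p)}+\mathrm{kl}(\hat p,p)\le\beta p+\frac2\beta\,\mathrm{kl}(\hat p,p).$$
Apply this to $E_\theta$ with $\beta=\max\{|\theta-\theta_0|,d\}/8$, and integrate. The terms $\beta p$ contribute at most $Px^2/8+d^2/2$ to $(\hat P-P)\psi_2(x)$. Thus
$$\hat P\psi_2(x)\le P\psi_1(x)+\frac{d^2}2+\frac{32}n\int_I\frac{\iota+\ln n+D_{\tau,n}(E_\theta)}{\max\{|\theta-\theta_0|,d\}}\,d\theta. \tag{13}$$

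For each triple, a power of two $n$ is in force during at most $n$ of its uses. So the factors $1/n$ sum to at most $1+\log_2l$ per triple. Also
$$\int_I\frac{d\theta}{\max\{|\theta-\theta_0|,d\}}\le2+2\ln(1/d).$$
The terms $K/n$ and $\iota+\ln n$ therefore contribute $\tilde O(SAB)$ in total. By Lemma 2(iv), the terms $D_{\tau,n}$ contribute at most $\tilde O(SAB\Gamma)$.

For the other bound on these terms, fix $\theta$. For each $k$, the sets $\{s':u(s',k-1)>\theta\}$ shrink over time, so they are all prefixes of one ordering. Let $\sigma_\theta$ list these $T$ orderings. Only finitely many tables occur up to round $l$, so $\sigma_\theta$ can be chosen piecewise constant in $\theta$. In every round, $D_{\tau,n}(E_\theta)\le X_\tau(\sigma_\theta)$. By Lemma 2(v) and $|I|\le2\lambda T$, the total contribution is at most
$$\frac{32(1+\log_2l)}{d}\int_I\sum_\tau X_\tau(\sigma_\theta)\,d\theta=\tilde O\Big(\frac{\lambda ST^2}d\Big).$$
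Summing (12) and (13) over the rounds, and applying Lemma 2(iii), proves the lemma. □

The theorem now follows by summing along the play.

*Proof of Theorem 1.* Within an iteration, all actions are chosen with the same table $u$. Hence the quantities $\lambda r_t+u(s_{t+1},k-1)-u(s_t,k)$ telescope over its loop on $k$. This quantity equals $x_t(s_{t+1})$ in an active round, and it is nonnegative at a prescribed reset.

Over a complete loop, the sum equals $\lambda$ times the payoff of the iteration, minus $u(start,T)$. If the loop is interrupted, or is unfinished at round $l$, there is an additional term of at most $\lambda T\le1$. By Lemma 1, the number of interruptions is at most $SA^2M_0+SAB(1+\log_2l)$.

At least $l/(T+1)$ iterations begin in the first $l$ rounds. Lemma 3 therefore gives
$$\lambda\sum_{t\le l}r_t\ge\lambda(1-5\lambda T)\,lV(T)+\sum_{t\le l\text{ active}}x_t(s_{t+1})-\tilde O(SA^2B).$$
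Here and below, $\tilde O$ also hides powers of $\log l$ and $\log(1/d)$. By Lemmas 4 and 5, for all $l$ and all $0<d\le1$,
$$\sum_{t\le l}r_t\ge(1-5\lambda T)\,lV(T)-\frac{ld^2}{2\lambda}-\frac1\lambda\,\tilde O\Big(SA^2B+\min\Big\{SAB\Gamma,\frac{\lambda ST^2}d\Big\}\Big). \tag{14}$$

Take $d=\lambda\sqrt{T\nu}$. Since $V(T)=\nu$ and $6\lambda T=\epsilon/2$, we obtain
$$\sum_{t\le l}r_t\ge\Big(1-\frac\epsilon2\Big)lV(T)-\tilde O\Big(\frac{ST}{\epsilon}\big(A^2B+\min\{AB\Gamma,\,T^{3/2}\nu^{-1/2}\}\big)\Big).$$
The last term grows only polylogarithmically in $l$. It is thus at most $\epsilon l\nu/2$ for all $l\ge\hat l$, with $\hat l$ as stated. This proves (1).

For the running time, suppose that $u(s,k)\le1/(3l)$ during the first $l$ rounds. Then every label satisfies
$$(n+K)F^0\ge-\tfrac32\,l\,u(s,k)+\tfrac58K\ge0.$$
So $q_c(c)=1$ and $\xi=0$ solve each program. Hence each entry is lowered at most $1+\lambda^{-1}\ln(3l)$ times, whether or not the event of Lemma 2 holds. The programs, including the one that finds $\pi$, have polynomial size. By Lemma 1, the numbers of counters and splits are polynomial as well. □

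**Remark.** Taking $d=\lambda\sqrt T$ in (14) gives an additive guarantee that does not involve $\nu$. With probability at least $1-\delta$, the average payoff is at least $V(T)-\epsilon U_{max}$ in every round after $\tilde O\big(ST(A^2B+\min\{AB\Gamma,T^{3/2}\})/\epsilon^2\big)$.

## 5 Conclusions

In a generic multi-stage game, the safety level can be learned efficiently under imperfect monitoring in a number of rounds that is linear in the number of states, up to logarithms. For the deterministic games of [8], our bound has optimal dependence on the number of states, the horizon and the accuracy. Without genericity, a quadratic dependence on the number of states is unavoidable at high accuracy.

The dependence on the action sets is not settled. A factor $A$ separates our upper and lower bounds when $\Gamma=2$ and $B\le S$, and a factor $AB$ separates them in deterministic games. We also do not know whether the extra term $T^{3/2}$ for arbitrary transitions is necessary.
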